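\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Enc}{\mathcal{E}_h}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{Finite Element Neural Operators: A Short Proof of the Localized Approximation Theorem by One-Sided Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
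\maketitle

\begin{abstract}
A neural operator for a parabolic equation can be built from a finite element scheme by unrolling its time steps and replacing its basis functions with ReLU networks.
For the Fisher--KPP equation, Z.~Zhang proved that this construction attains $L^2$ error $\varepsilon$ with depth and width polynomial in $1/\varepsilon$, using locally supported basis networks.
That proof relies on Yarotsky's approximation theorem for Sobolev functions, and then restores locality with a cutoff and an approximate multiplication.
We give a short, self-contained proof of the same theorem that needs none of these three tools.
The positive and negative parts of each basis function are approximated from below by maxima of cones.
The resulting network lies between zero and the basis function, so it is local automatically, and the total basis error can be estimated on one element at a time.
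As a by-product, the same principle gives basis networks of bounded width, which removes a factor $\varepsilon^{-d}$ from the width of the operator.
\end{abstract}

\section{Introduction}
Neural operators approximate maps between function spaces, such as the map from the initial condition of a PDE to its solution at a later time.
In the architecture of Chen and Chen \cite{chen1995}, which underlies DeepONet \cite{lu2021}, one network computes coefficients from the input function, and other networks supply the basis in which the output is expanded.

For general classes of operators this approximation is very expensive; see \cite{liu2024} for upper bounds and \cite{lanthaler2023} for lower bounds.
Much smaller networks suffice when they can imitate a convergent numerical method, as was shown for DeepONet in \cite{lanthaler2022} and for Fourier neural operators in \cite{kovachki2021}.
For semilinear parabolic equations, \cite{furuya2025,schaeffer2026} obtain small depth by imitating Picard iteration, with architectures and hypotheses different from those considered here.
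In \cite{zhang2026}, Zhang derived a Chen--Chen operator from Lagrange finite elements and forward Euler time stepping.
The main theorem of that work, \cite[Theorem~3]{zhang2026}, concerns the Fisher--KPP equation on $[0,1]^d$.
It gives $L^2$ error $O(\varepsilon)$ with localized basis networks, depth $O(\varepsilon^{-2/\eta}\log(1/\varepsilon))$ and width $O(\varepsilon^{-d/\eta-d})$, where $\eta=\min\{m,2\}$ and $m$ is the spatial order of the scheme.

The heaviest part of its proof, which is the only one we know of, is the construction of the basis networks.
Each basis function is rescaled to the unit cube and approximated by Yarotsky's theorem for Sobolev functions \cite{yarotsky2017}, itself proved with a partition of unity and nested approximate products.
This destroys the support.
To confine the approximant to a box, it is multiplied by a mask, using a product network that returns exactly zero when one factor is zero, and a boundary layer is estimated separately.
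Masks serve a similar purpose in \cite{kratsios2022}.
Finally, the errors are summed using the bounded overlap of the boxes and spectral bounds for the mass matrix.

Can one avoid losing the support in the first place?
The idea of this paper is to approximate from one side: a nonnegative function lying below $f\ge0$ vanishes wherever $f$ does.
Lower approximations are provided by the maxima of cones in McShane's extension formula \cite{mcshane1934}, whose realization by ReLU networks is well known \cite{beck2019,jentzen2020}, \cite[Section~9.2]{petersen2024}.
We apply them separately to the positive and negative parts of a basis function.
A single explicit formula, \eqref{eq:cones} below, then gives the accuracy, the support and the network size together.
Because the true support is respected, no overlap count or mass matrix bound is needed.
The architecture, the stability argument for the coefficients and the final splitting of the error are Zhang's, and the squaring network is Yarotsky's.
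We prove what we need of them in a few lines each, so that no approximation theorem and no lemma of \cite{zhang2026} is assumed.

Section~\ref{sec:prelim} fixes our conventions for networks, and Section~\ref{sec:method} describes the scheme and the hypotheses.
Section~\ref{sec:analysis} proves the theorem.
The Appendix contains the improvement to bounded width, which the theorem does not use.

\section{Preliminary}\label{sec:prelim}
All networks are feedforward with activation $\sigma(s)=\max\{s,0\}$.
Depth counts affine layers, width is the largest number of neurons in a layer, and size counts nonzero weights and biases.
We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$.
Constants may depend on the fixed data in the assumptions below, but never on $h,\dt,\delta,\gamma,\varepsilon$, the basis index or the initial condition.

Let $\chi_b(s)$ be the point of $[-b,b]$ nearest to $s$. We have
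\begin{gather*}
 s=\sigma(s)-\sigma(-s),\qquad \abs{s}=\sigma(s)+\sigma(-s),\\
 \max\{s,t\}=t+\sigma(s-t),\qquad \chi_b(s)=\sigma(s+b)-\sigma(s-b)-b.
\end{gather*}
Thus two neurons carry a number through a layer, and a binary tree computes the maximum of $p$ numbers with depth $\lesssim1+\log p$ and with width and size $\lesssim p$.

\begin{lemma}[Clipped square network, after \cite{yarotsky2017}]\label{lem:square}
For $b>0$ and $0<\delta<b^2$ there is a network $R_\delta=\widetilde R_\delta\circ\chi_b$ of width $\lesssim1$ and depth $\lesssim1+\log(b^2/\delta)$ such that $\abs{R_\delta(t)-\chi_b(t)^2}\le\delta$ for all $t\in\R$.
\end{lemma}

\begin{proof}
For $s_0\in[-1,1]$ put $s_{i+1}=2\abs{s_i}-1\in[-1,1]$.
Then $s_i^2=\abs{s_i}-\frac14+\frac14s_{i+1}^2$, so
\[
 s_0^2=\sum_{i=0}^{k-1}4^{-i}\bigl(\abs{s_i}-\tfrac14\bigr)+4^{-k}s_k^2 .
\]
Take $s_0=\chi_b(t)/b$ and $k=\lceil\log_4(b^2/\delta)\rceil$, and let $R_\delta(t)$ be $b^2$ times the sum over $i$.
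Each layer only has to update $s_i$ and the partial sum.
\end{proof}

\section{Methodology}\label{sec:method}
This section recalls the setting of \cite{zhang2026}. The four assumptions are those of \cite[Theorem~3]{zhang2026}.

\subsection{The problem and its discretization}
Let $\Omega=[0,1]^d$ and $T>0$.
For $v_0$ in a class $\calA$ of admissible initial data, let $v(t;v_0)$ solve
\[
 v_t-\Delta v=v-v^2\ \text{ in }\Omega\times(0,T),\qquad v=0\ \text{ on }\partial\Omega\times(0,T),\qquad v(0)=v_0 .
\]

\begin{assumption}[Finite element setting]\label{as:fem}
The meshes $\mathcal T_h$ are conforming, simplicial, shape-regular and quasi-uniform: $h$ is the largest element diameter, and each closed element $K$ contains a ball of radius $ch$, with $c>0$ fixed.
The space $V_h\subset H_0^1(\Omega)$ is the continuous Lagrange space of fixed degree $r\ge1$, with interior nodes $z_1,\dots,z_N$ and nodal basis $\phi_1,\dots,\phi_N$.
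An encoder $\Enc:\calA\to\R^N$ is given.
\end{assumption}

We extend each $\phi_j$ by zero to $\R^d$. It is continuous and vanishes outside the elements containing $z_j$.
For $a\in\R^N$ write $v_a=\sum_ja_j\phi_j$.
The mass and stiffness matrices are $M_{ij}=\int_\Omega\phi_i\phi_j$ and $S_{ij}=\int_\Omega\nabla\phi_i\cdot\nabla\phi_j$.

\begin{assumption}[CFL condition]\label{as:cfl}
The time step $\dt=T/N_t$ satisfies $\dt\,\lambda_{\max}(M^{-1}S)\le2$.
When counting layers we also take $\dt\sim h^2$, so that $N_t\sim h^{-2}$.
\end{assumption}

\subsection{Quadrature and the fully discrete scheme}

\begin{assumption}[Quadrature]\label{as:quad}
The points and weights $\{(x_q,\omega_q)\}_{q=1}^Q$ are obtained by mapping to every element one fixed reference rule that has positive weights and is exact in degree $3r$.
\end{assumption}

Elements have volume $\sim h^d$, and $N,Q\sim h^{-d}$.
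Put $B_{qj}=\phi_j(x_q)$, $W=\operatorname{diag}(\omega_1,\dots,\omega_Q)$, and
\[
 L_h=(1+\dt)I-\dt M^{-1}S,\qquad C_h=-\dt M^{-1}B^TW .
\]
With $\odot2$ denoting the entrywise square, the forward Euler Galerkin scheme reads
\begin{equation}\label{eq:scheme}
 u_h^0=\Enc(v_0),\qquad u_h^{n+1}=L_hu_h^n+C_h(Bu_h^n)^{\odot2},\qquad v_h^n(v_0)=\sum_{j=1}^N(u_h^n)_j\phi_j .
\end{equation}

\begin{assumption}[Boundedness of the reference solution]\label{as:bound}
There is a constant $M_0>0$ such that $\abs{(Bu_h^n)_q}\le M_0$ for all $q$, all $0\le n\le N_t$ and all $v_0\in\calA$.
\end{assumption}

\subsection{Network structure}

\begin{definition}\label{def:net}
Let $R_\delta$ be the network of Lemma~\ref{lem:square} with $b=M_0$, acting entrywise on vectors.
The coefficient network $\NN_{h,\delta}:\R^N\to\R^N$ is the $N_t$-fold iterate of the block
\[
 u\longmapsto L_hu+C_hR_\delta(Bu).
\]
We write $u_{h,\delta}^n$ for the result of applying $n$ blocks to $\Enc(v_0)$.
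Given basis networks $\Phi_j:\R^d\to\R$, the neural operator is
\[
 \calG(v_0)(x)=\sum_{j=1}^N\bigl[\NN_{h,\delta}(\Enc(v_0))\bigr]_j\,\Phi_j(x).
\]
\end{definition}

As in \cite{zhang2026}, this last inner product is exact and the subnetworks run in parallel.
The depth of $\calG$ is the largest of their depths, and its width is the sum of their widths.

\section{Fisher--KPP Analysis}\label{sec:analysis}

\subsection{Error of the coefficient trajectory}
Let $\norm{a}_M^2=a^TMa$ and $\norm{\xi}_W^2=\xi^TW\xi$.
The quadrature integrates $v_a^2$ and $1$ exactly, so
\begin{equation}\label{eq:iso}
 \norm{Ba}_W=\norm{v_a}_{L^2(\Omega)}=\norm{a}_M,\qquad \sum_{q=1}^Q\omega_q=1 .
\end{equation}

\begin{proposition}[Coefficient error]\label{prop:coef}
Under Assumptions~\ref{as:fem}--\ref{as:bound},
$\norm{u_h^{N_t}-u_{h,\delta}^{N_t}}_M\le\exp(\kappa T)\,\delta$, where $\kappa=1+2M_0$.
\end{proposition}

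\begin{proof}
The matrix $I-\dt M^{-1}S$ is self-adjoint for the $M$ inner product, and its eigenvalues lie in $[-1,1]$ by the CFL condition.
Hence $\norm{L_ha}_M\le(1+\dt)\norm{a}_M$.
For $a=C_h\xi$, \eqref{eq:iso} gives
$\norm{a}_M^2=-\dt(Ba)^TW\xi\le\dt\norm{a}_M\norm{\xi}_W$, so $\norm{C_h\xi}_M\le\dt\norm{\xi}_W$.
Finally, for $\abs{s}\le M_0$ and any $t\in\R$,
\[
 \abs{s^2-R_\delta(t)}\le\abs{s^2-\chi_{M_0}(t)^2}+\delta\le2M_0\abs{s-t}+\delta .
\]
Subtract the network step from \eqref{eq:scheme}, and use these three bounds with $s=(Bu_h^n)_q$ and $t=(Bu_{h,\delta}^n)_q$.
By \eqref{eq:iso}, the errors $E_n=\norm{u_h^n-u_{h,\delta}^n}_M$ satisfy
\[
 E_{n+1}\le(1+\dt)E_n+\dt\,(2M_0E_n+\delta).
\]
Thus $E_{n+1}+\delta\le(1+\kappa\dt)(E_n+\delta)$, and the claim follows from $E_0=0$ and $N_t\dt=T$.
\end{proof}

\subsection{Support-preserving approximation}
Suppose that a number is known to lie in each of several intervals.
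We estimate it by the point of their intersection that is nearest to zero.
This point has a simple expression in terms of $\sigma$.

\begin{lemma}[One-sided approximation]\label{lem:envelope}
Let $f$ and finitely many $g_i,\rho_i$ be real numbers with $\abs{f-g_i}\le\rho_i$ for every $i$. Then
\[
 \Phi=\max_i\sigma(g_i-\rho_i)-\max_i\sigma(-g_i-\rho_i)
\]
lies between $0$ and $f$, and $\abs{f-\Phi}\le2\min_i\rho_i$.
\end{lemma}

\begin{proof}
Changing the signs of $f$ and of all $g_i$ changes the sign of $\Phi$, so we may assume $f\ge0$.
Then $-g_i-\rho_i\le-f\le0$, and the second maximum is zero.
Since $f-2\rho_i\le g_i-\rho_i\le f$, the first maximum lies in $[0,f]$ and is at least $f-2\rho_i$ for every $i$.
\end{proof}

\subsection{Localized basis networks}

\begin{lemma}[Basis networks]\label{lem:basis}
Under Assumption~\ref{as:fem}, for $0<\gamma<1$ and each $j$ there is a network $\Phi_j$ of depth $\lesssim1+\log(1/\gamma)$, and of width and size $\lesssim\gamma^{-d}$, such that
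\begin{equation}\label{eq:basis}
 \norm{\phi_j-\Phi_j}_{L^\infty(\R^d)}\le\gamma,\qquad \Phi_j(x)=0\ \text{ whenever }\ \phi_j(x)=0 .
\end{equation}
\end{lemma}

\begin{proof}
On an element, $\phi_j$ is one of finitely many fixed polynomials in the barycentric coordinates.
These coordinates stay in $[0,1]$ on the element, which contains a ball of radius $ch$, so their gradients are $\lesssim1/h$.
Since $\phi_j$ is continuous, it follows that
$\abs{\phi_j(x)-\phi_j(y)}\le\Lambda\norm{x-y}_1$ for all $x,y\in\R^d$, with $\Lambda=C/h$.

The cube of side $2h$ centered at $z_j$ contains $\supp\phi_j$.
Divide it into $p^d$ equal cubes, where $p=\lceil2d\Lambda h/\gamma\rceil\lesssim1/\gamma$, and let $Y$ be the set of their centers. Define
\begin{equation}\label{eq:cones}
 \Phi_j(x)=\max_{y\in Y}\sigma\bigl(\phi_j(y)-\Lambda\norm{x-y}_1\bigr)
 -\max_{y\in Y}\sigma\bigl(-\phi_j(y)-\Lambda\norm{x-y}_1\bigr).
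\end{equation}
Apply Lemma~\ref{lem:envelope} with $f=\phi_j(x)$, $g_y=\phi_j(y)$ and $\rho_y=\Lambda\norm{x-y}_1$.
If $\phi_j(x)=0$, it gives $\Phi_j(x)=0$.
Otherwise $x$ lies in the cube, so $\norm{x-y}_1\le dh/p$ for some $y\in Y$, and the error is at most $2\Lambda dh/p\le\gamma$.
Formula \eqref{eq:cones} consists of $2p^d$ networks of bounded size followed by two binary trees, which gives the stated depth, width and size.
\end{proof}

The second property in \eqref{eq:basis} reduces the total basis error to an estimate on a single element.

\begin{lemma}[Total basis error]\label{lem:sum}
Under Assumption~\ref{as:fem}, if all $\Phi_j$ satisfy \eqref{eq:basis}, then for every $a\in\R^N$,
\[
 \Bigl\lVert\sum_{j=1}^Na_j(\phi_j-\Phi_j)\Bigr\rVert_{L^2(\Omega)}\lesssim\gamma\norm{a}_M .
\]
\end{lemma}

\begin{proof}
On an element $K$ only the terms with $z_j\in K$ can be nonzero, and $a_j=v_a(z_j)$. Therefore
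\[
 \Bigl\lVert\sum_{j=1}^Na_j(\phi_j-\Phi_j)\Bigr\rVert_{L^2(K)}
 \le\gamma\abs{K}^{1/2}\sum_{z_j\in K}\abs{v_a(z_j)}
 \lesssim\gamma\norm{v_a}_{L^2(K)} .
\]
The last step is the equivalence of norms on polynomials of degree at most $r$ on the reference simplex, transported to $K$ by an affine map.
Square and sum over $K$.
\end{proof}

\subsection{Full operator approximation}

\begin{theorem}[{\cite[Theorem~3]{zhang2026}}]\label{thm:main}
Let Assumptions~\ref{as:fem} (finite elements), \ref{as:cfl} (CFL), \ref{as:quad} (quadrature) and \ref{as:bound} (boundedness) hold, and suppose that for some $m>0$,
\begin{equation}\label{eq:num}
 \sup_{v_0\in\calA}\norm{v(T;v_0)-v_h^{N_t}(v_0)}_{L^2(\Omega)}\le C_{\rm num}(h^m+\dt).
\end{equation}
For any $0<\delta<M_0^2$ and $0<\gamma<1$ there are
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item a coefficient network $\NN_{h,\delta}$, made of $N_t$ blocks $u\mapsto L_hu+C_hR_\delta(Bu)$ with $R_\delta$ a clipped square network, of depth $\lesssim h^{-2}(1+\log(M_0^2/\delta))$ and width $\lesssim h^{-d}$;
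\item basis networks $\Phi_1,\dots,\Phi_N$ with $\supp\Phi_j\subseteq\supp\phi_j$ and $\norm{\phi_j-\Phi_j}_{L^\infty}\le\gamma$, each of depth $\lesssim1+\log(1/\gamma)$ and width $\lesssim\gamma^{-d}$,
\end{enumerate}
for which the operator of Definition~\ref{def:net} satisfies
\begin{equation}\label{eq:main}
 \sup_{v_0\in\calA}\norm{v(T;v_0)-\calG(v_0)}_{L^2(\Omega)}\le C(h^m+\dt+\delta+\gamma).
\end{equation}
In particular, let $0<\varepsilon<1/2$ and $\eta=\min\{m,2\}$, and choose $h\sim\varepsilon^{1/\eta}$, $\dt\sim h^2$ and $\delta\sim\gamma\sim\varepsilon$.
Then $N\sim\varepsilon^{-d/\eta}$, the error is at most $C\varepsilon$, and the following bounds hold up to constants:
\[
 \begin{array}{c|cc}
  &\text{depth}&\text{width}\\ \hline
  \NN_{h,\delta}&\varepsilon^{-2/\eta}\log(1/\varepsilon)&\varepsilon^{-d/\eta}\\
  \text{each }\Phi_j&\log(1/\varepsilon)&\varepsilon^{-d}\\
  \calG&\varepsilon^{-2/\eta}\log(1/\varepsilon)&\varepsilon^{-d/\eta-d}
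 \end{array}
\]
\end{theorem}

\begin{proof}
Take $\NN_{h,\delta}$ from Definition~\ref{def:net}.
Each of its $N_t\sim h^{-2}$ blocks runs $Q$ copies of $R_\delta$ in parallel while $2N$ neurons carry $u$, so Lemma~\ref{lem:square} gives (i).
Lemma~\ref{lem:basis} gives (ii).

Let $a=u_{h,\delta}^{N_t}$.
By \eqref{eq:iso} and Assumption~\ref{as:bound}, $\norm{u_h^{N_t}}_M\le M_0$.
Proposition~\ref{prop:coef} then yields $\norm{a}_M\le M_0+\exp(\kappa T)M_0^2$. In the decomposition
\[
 v(T;v_0)-\calG(v_0)=\bigl(v(T;v_0)-v_h^{N_t}\bigr)+\bigl(v_h^{N_t}-v_a\bigr)+\sum_{j=1}^Na_j(\phi_j-\Phi_j),
\]
the three terms have $L^2$ norms $\lesssim h^m+\dt$, $\lesssim\delta$ and $\lesssim\gamma$, by \eqref{eq:num}, Proposition~\ref{prop:coef} and Lemma~\ref{lem:sum} respectively.
This proves \eqref{eq:main}.

The remaining claims follow by substitution, with $\delta=\min\{1,M_0^2\}\varepsilon$ and $\gamma=\varepsilon$.
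Here we use that $h^m+h^2\lesssim h^\eta$ and that the width of $\calG$ is $\lesssim h^{-d}+N\gamma^{-d}$.
\end{proof}

\begin{remark}[Comparison with the original statements]
Estimate \eqref{eq:num} is a hypothesis in \cite{zhang2026} as well.
There the support of $\Phi_j$ is confined only to a box of side $\sim h$ containing $\supp\phi_j$, so (ii) is slightly stronger.
Since $\gamma\lesssim h^{-d}\gamma$, Theorem~\ref{thm:main} also contains the nonlocalized result \cite[Theorem~2]{zhang2026}, whose error bound has $h^{-d}\gamma$ in place of $\gamma$.
\end{remark}

\begin{remark}[Tensor-product elements]
The shape of the elements entered only through \eqref{eq:iso}, the Lipschitz bound in Lemma~\ref{lem:basis} and the norm equivalence in Lemma~\ref{lem:sum}.
The proof therefore also covers $Q_r$ elements on conforming, shape-regular, quasi-uniform affine tensor-product meshes, with a positive rule exact on $\mathbb Q_{3r}$.
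One uses the coordinates of the reference cube instead of barycentric coordinates.
\end{remark}

Lemma~\ref{lem:envelope} can also be applied with one term for each element, instead of one for each grid point.
This gives a sharper bound, proved in the Appendix.

\begin{proposition}[Basis networks of bounded width]\label{prop:narrow}
Under Assumption~\ref{as:fem}, for $0<\gamma<1$ there are networks $\Phi_j$ of depth $\lesssim1+\log(1/\gamma)$ and width $\lesssim1$ that satisfy \eqref{eq:basis}.
If $r=1$, then $\phi_j$ is itself a network of bounded depth and width.
\end{proposition}

\begin{remark}[Improved width]
The error estimate \eqref{eq:main} uses the basis networks only through \eqref{eq:basis}.
With Proposition~\ref{prop:narrow}, the width of $\calG$ thus drops from $\varepsilon^{-d/\eta-d}$ to $\varepsilon^{-d/\eta}$, with the same depth bound.
The case $r=1$ recovers the exact-basis result \cite[Theorem~1]{zhang2026}, without its assumption that the mesh is locally convex.
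As in \cite{zhang2026}, no bound on the magnitude of the weights is claimed.
\end{remark}

\section{Conclusion}
The localized approximation theorem for finite element neural operators follows from an identity for the square, a discrete Gronwall estimate and the explicit formula \eqref{eq:cones}.
The simplification comes from keeping each basis network between zero and its target.
Locality then needs no separate construction, and the basis error is controlled element by element.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:narrow}}
The assertion for $r=1$ is known: it is due to \cite{he2020} for convex patches and to \cite{longo2023} in general.
Higher-order elements are represented exactly in \cite{he2023,opschoor2024,hu2026} by allowing powers of ReLU as activations.
The first two of these works multiply hat functions, and approximating those products is another route to bounded width.
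The argument below needs no prior construction of hat functions.
It combines Yarotsky's multiplication by polarization \cite{yarotsky2017} with the classical device of an exact distance penalty \cite{clarke1983}.

\begin{proof}
Fix an element $K\ni z_j$ with vertices $y_0,\dots,y_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$, regarded as affine functions on $\R^d$.

We first approximate $\phi_j$ on $K$.
Let $R_\theta$ be the network of Lemma~\ref{lem:square} with $b=1$ and tolerance $\theta$.
For $s,t\in[-1,1]$, the number
\[
 \chi_1\Bigl(R_\theta\bigl(\tfrac{s+t}2\bigr)-R_\theta\bigl(\tfrac{s-t}2\bigr)\Bigr)
\]
lies in $[-1,1]$ and differs from $st$ by at most $2\theta$.
Nesting this map computes a product of at most $r$ numbers in $[0,1]$ with error at most $2r\theta$.
On $K$, the function $\phi_j$ is one of finitely many fixed polynomials of degree at most $r$ in the $\lambda_i$.
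Taking $\theta$ to be a small constant multiple of $\gamma$, we obtain a network $g_K$ of width $\lesssim1$ and depth $\lesssim1+\log(1/\gamma)$ with $\abs{\phi_j-g_K}\le\gamma/2$ on $K$.

Next we bound its error outside $K$.
The network $\pi_K=\sum_i\sigma(-\lambda_i)$ vanishes on $K$, and $\sum_i\sigma(\lambda_i)=1+\pi_K$.
For $x\in\R^d$, the point $x'=\sum_i\sigma(\lambda_i(x))y_i/(1+\pi_K(x))$ therefore belongs to $K$.
From $x=\sum_i\lambda_i(x)y_i$ we get
\[
 x-x'=\sum_{i=0}^d\sigma(-\lambda_i(x))\,(x'-y_i),\qquad\text{so}\qquad\norm{x-x'}_2\le h\,\pi_K(x).
\]
Every ReLU network is globally Lipschitz, and so is $\phi_j$.
If $\Lambda_K$ is a Euclidean Lipschitz constant of $\phi_j-g_K$, comparing $x$ with $x'$ gives
\[
 \abs{\phi_j(x)-g_K(x)}\le\rho_K(x):=\gamma/2+\Lambda_Kh\,\pi_K(x)\qquad\text{for all }x\in\R^d .
\]

Now define $\Phi_j(x)$ by Lemma~\ref{lem:envelope}, applied to $f=\phi_j(x)$ and the pairs $(g_K(x),\rho_K(x))$ with $K\ni z_j$.
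If $\phi_j(x)=0$, then $\Phi_j(x)=0$.
Otherwise $x$ lies in one of these elements, where $\rho_K(x)=\gamma/2$, so the error is at most $\gamma$.
This is \eqref{eq:basis}.
The elements containing $z_j$ have volume $\sim h^d$ and lie in a ball of radius $h$, so their number is bounded.
The depth and width bounds follow.

If $r=1$, let $g_K$ be the affine function that equals $\phi_j$ on $K$, and repeat the last two paragraphs with $\gamma=0$.
\end{proof}

\end{document}
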